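# Orientation Selectivity of a BCM Neuron in a Continuous Environment: Stability Conditions, Uniqueness of the Tuning Curve

Claude

*Autonomous unpublished manuscript*

**Abstract**

The stable states of the BCM learning rule are known when the input patterns are linearly independent. This assumption excludes the environment that motivates the theory, in which an edge may appear at any orientation. We determine the stable states in such an environment. The neuron is linear, orientations are uniformly distributed, and the tuning curves of its $n=2D+1$ input fibers span the trigonometric polynomials of degree at most $D$. We prove that, for every $D\ge1$, the Intrator–Cooper risk has exactly one local minimum up to rotation. The learned tuning curve exceeds the modification threshold on a single arc, of width $O(1/n)$, and vanishes at exactly $n-1$ orientations. Averaged learning converges to a rotation of this curve from almost every initial state of negative risk. For $n\geq5$ we also find all stable states under monocular deprivation, under strabismus, and under symmetric noise of any strength whose covariance is proportional to the second moment matrix of the patterns.

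*Keywords:* BCM theory, orientation selectivity, projection pursuit, Toeplitz forms.

# 1 Introduction

Intrator and Cooper (1992) showed that a version of the synaptic modification rule of Bienenstock, Cooper and Munro (1982; BCM) is gradient descent on a risk function. They located all the minima of this risk for a neuron with $n$ synapses that is shown $n$ linearly independent patterns. At each minimum the neuron responds to one pattern and is silent for the other $n-1$. With the patterns read as edges of different orientations, this is the theory's account of orientation selectivity.

An animal, however, sees a continuum of orientations. The neuron can then no longer set its response to each pattern separately, nor be silent for all patterns but one. What does it learn? The risk is not convex, and it might have local minima with two preferred orientations, or with several different tuning widths.

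We answer this question for a linear neuron with uniformly distributed orientations and band-limited input tuning, with no harmonic missing from the band. The results hold for every bandwidth.

1. A nonzero fixed point is stable if and only if its tuning curve has $n-1$ simple zeros and exactly one peak above the modification threshold. When it has $n-1$ simple zeros, each further such peak adds exactly one unstable direction (Theorem 4.1).
2. Up to rotation there is exactly one stable tuning curve. In particular, every local minimum of the risk is global (Theorem 4.2).
3. This curve has mean $1$ and a peak higher than $9n/16$. At angle $\theta$ from the peak its magnitude is at most $1/|\sin(\theta/2)|$, whatever the value of $n$ (Proposition 4.2).

Section 2 reviews earlier work, and Section 3 formulates the model. Section 4 analyzes the fixed points and the convergence of learning. Section 5 applies the results to several rearing conditions, and shows that uniqueness can fail when harmonics are missing. The counting argument behind Theorem 4.2 is given in Appendix A.

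# 2 Review of Earlier Work

## 2.1 Linearly Independent Patterns

A linear neuron with weights $m$ and input $x$ has activity $c=m\cdot x$ and modification threshold $\Theta=E[c^2]$. The risk and the averaged learning equation of Intrator and Cooper (1992) are

$$R=-\tfrac13E[c^3]+\tfrac14E^2[c^2],\qquad \dot m=-\nabla_mR=E[c(c-\Theta)\,x]. \tag{1}$$

For $n$ linearly independent patterns in $\mathbb R^n$, a fixed point requires every response to equal $0$ or $\Theta$. Their Theorem 5.1 states that the stable fixed points are those with exactly one nonzero response.

Later analyses of the stable states have kept this reduction. Castellani et al. (1999) extended it to nonlinear neurons with lateral connections. Lawlor and Zucker (2014) extended it, with a modified rule, to mixtures whose means are linearly independent. Udeigwe et al. (2017) studied the effect of a slowly moving threshold. Froc and van Rossum (2019) studied the speed of convergence for shifted copies of one pattern.

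## 2.2 More Patterns than Synapses

Circular families of stimuli already appear in Bienenstock et al. (1982), where selectivity for linearly dependent patterns is supported by simulation. Without independence, the fixed points are eigenvectors of a third-order moment tensor (Lawlor and Zucker, 2014; Ocker and Buice, 2021), and this description does not say which of them are stable. Ge and Ma (2017) control the local optima of a related fourth-order objective, above a certain level, for random and nearly orthogonal components. Neighboring orientations, in contrast, give nearly parallel patterns.

Tuning curves have also been classified in recurrent ring models with few harmonics (Veltz and Faugeras, 2010), but there the synapses are prescribed. We know of no earlier classification of the stable BCM states for a continuum of orientations at general bandwidth.

## 2.3 Related Mathematics

In our environment, minimizing $R$ amounts to maximizing $E[c^3]/E[c^2]^{3/2}$ over trigonometric polynomials. This is a signed relative of the extremal problem in Nikolskii's inequality (Dai et al., 2017; Gorbachev, 2026). That literature concerns global extremals, whereas a learning rule can stop at any local one.

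We borrow three ideas. The proof of Proposition 4.1 is the classical argument that a simple extreme eigenvector of a Toeplitz matrix has its zeros on the unit circle (Grenander and Szegő, 1958; Makhoul, 1981). Lemma A.3 adapts the Sturm–Hurwitz argument on sign changes. The plan of proving nondegeneracy first, and then deforming to a solvable problem, is familiar from the theory of nonlinear ground states (Frank and Lenzmann, 2013). The new ingredients are the formula (6) for the second derivative and the deformation (9).

# 3 Formulation for a Continuum of Orientations

## 3.1 The Environment

We label a stimulus by $\theta\in\mathbb R/2\pi\mathbb Z$; for an edge this is twice the physical angle. Let $\mathcal T$ be the space of real trigonometric polynomials of degree at most $D$, where $D\ge1$. Its dimension is $n=2D+1$. We assume that

*the components $x_1(\theta),\dots,x_n(\theta)$ of the input pattern form a basis of $\mathcal T$.*

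Unless otherwise stated, $\theta$ is uniformly distributed. The main example is a set of *evenly spaced fibers*,

$$x_i(\theta)=\psi(\theta-2\pi i/n),$$

where $\psi\in\mathcal T$ has all its $n$ Fourier coefficients nonzero. The nonnegative, single-peaked profile $\psi=(1+\cos\theta)^D$ is one such choice.

The map from $m$ to the *tuning curve* $c(\theta)=m\cdot x(\theta)$ is a linear isomorphism onto $\mathcal T$, so we regard $R$ as a function on $\mathcal T$. A *stable state* is a local minimum of $R$. Since $c^3$ has degree at most $3D$, any $K\ge3D+1$ equally spaced, equally likely orientations give the same risk as the continuum. Our results apply to those finite environments as well.

## 3.2 Normalized Fixed Points

This subsection holds for any distribution of $\theta$ supported on at least $n$ points. The fixed point $c=0$ is not stable, because small positive constants have negative risk. For any other fixed point put $u=c/\Theta$. Then

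$$E[(u-u^2)\,v]=0\qquad\text{for all } v\in\mathcal T. \tag{2}$$

Conversely, a nonzero solution of (2) gives the fixed point $c=u/E[u^2]$. Taking $v=1$ and $v=u$ shows that $E[c]=1$ and $E[c^3]=\Theta^2$.

Define

$$H(v,w)=E[(1-2u)\,vw].$$

By (2), $H(u,v)=-E[uv]$. The second derivative of the risk is

$$R''(v,v)=\Theta H(v,v)+2\Theta^2E^2[uv]. \tag{3}$$

Let $u^\perp=\{v\in\mathcal T:E[uv]=0\}$. The splitting of $\mathcal T$ into $\mathbb Ru$ and $u^\perp$ is orthogonal for both $H$ and $R''$. On $u^\perp$ we have $R''=\Theta H$, while $H(u,u)<0<R''(u,u)$. Hence *$R''$ and $H$ have the same kernel, and $R''$ has one negative eigenvalue fewer than $H$.*

## 3.3 Facts on Trigonometric Polynomials

Write $s_\alpha=\sin\frac{\theta-\alpha}2$ and $\cot_\alpha=\cot\frac{\theta-\alpha}2$. Factoring in the variable $z=e^{i\theta}$ gives two division rules:

- If $v\in\mathcal T$ vanishes at $\alpha$, then $v\cot_\alpha\in\mathcal T$.
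- If $v$ has a multiple zero at $\alpha$, then $vh/s_\alpha^2\in\mathcal T$ for every real trigonometric polynomial $h$ of degree at most one.

For uniform $\theta$, let $g$ be a periodic $C^1$ function with $g-g(\alpha)=O((\theta-\alpha)^2)$. Integration by parts gives

$$E[g'\cot_\alpha]=\tfrac12E\Big[\frac{g-g(\alpha)}{s_\alpha^2}\Big]. \tag{4}$$

If $u\in\mathcal T$ has $2D$ simple zeros, we call the $2D$ open arcs between them its *lobes*. By Rolle's theorem and a count of zeros, $u'$ has exactly one zero in each lobe. That zero is simple, and $uu''<0$ there.

Finally, $\Delta_k(\theta)=\sum_{|j|\le k}e^{ij\theta}$ denotes the Dirichlet kernel. For uniform $\theta$ it satisfies $E[\Delta_Dv]=v(0)$ for all $v\in\mathcal T$.

# 4 Analysis of the Fixed Points

## 4.1 Null Orientations

One half of the classical picture survives for any distribution of orientations: a stable weight vector is orthogonal to exactly $n-1$ of the vectors $x(\theta)$.

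**Proposition 4.1** *Let $\theta$ have any distribution supported on at least $n$ points. If $c$ is a nonzero fixed point with $R''\ge0$, then $c$ has $2D=n-1$ simple zeros on the circle.*

*Proof* Let $B(v)=E[(1-u)|v|^2]$, where $v$ is a complex trigonometric polynomial of degree at most $D$. By (2), $u$ is in the kernel of this Hermitian form. For real nonzero $v\in u^\perp$,

$$B(v)=\tfrac12H(v,v)+\tfrac12E[v^2]>0 .$$

Hence $B(v)=0$ only when $v$ is a complex multiple of $u$.

Write $u=z^{-D}q(z)$, with $q$ a polynomial. Suppose that $q(\zeta)=0$ for some $|\zeta|<1$. Then $v=u\,(1-\bar\zeta z)/(z-\zeta)$ has degree at most $D$, and $|v|=|u|$ on the circle. Thus $B(v)=0$, although $v$ is not a multiple of $u$. So $q$ has no zero in the open unit disc. Since $u$ is real, $q(z)=z^{2D}\,\overline{q(1/\bar z)}$. Therefore $q$ has degree $2D$, and all its zeros lie on the circle.

If $u$ had a multiple zero at $\alpha$, both $u\cot_\alpha$ and $u\cot_\alpha^2$ would belong to $\mathcal T$. Then (2) would give

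$$B(u\cot_\alpha)=E[(u-u^2)\,u\cot_\alpha^2]=0,$$

which is again impossible. ♢

## 4.2 Stability

For uniform $\theta$, the second derivative can be diagonalized explicitly, with one direction for each lobe.

**Theorem 4.1** *Let $\theta$ be uniform. Let $c$ be a nonzero fixed point with $n-1$ simple zeros, and let $\ell$ be the number of lobes on which $c$ exceeds $\Theta$. Then:*

1. *No peak of $c$ equals $\Theta$, and $\ell\ge1$.*
2. *The kernel of $R''$ is spanned by $c'$, and $R''$ has exactly $\ell-1$ negative eigenvalues.*
3. *$c>-\Theta/2$ everywhere.*

*Consequently, the following are equivalent for a nonzero fixed point: it is stable; $R''\ge0$; it has $n-1$ simple zeros and exactly one peak above $\Theta$.*

*Proof* Let $\theta_1,\dots,\theta_{2D}$ be the zeros of $u'$, and put

$$u_j=u(\theta_j),\qquad v_j=u'\cot_{\theta_j}\in\mathcal T .$$

Then $v_j(\theta_k)=0$ for $k\ne j$, and $v_j(\theta_j)=2u''(\theta_j)\ne0$. So $u',v_1,\dots,v_{2D}$ is a basis of $\mathcal T$.

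For every $v\in\mathcal T$, (2) gives $H(u',v)=-E[(u-u^2)v']=0$. If $v(\theta_j)=0$, the factor $\cot_{\theta_j}$ can be moved from one argument to the other:

$$H(v_j,v)=H(u',v\cot_{\theta_j})=0 .$$

Applying this to $v-v(\theta_j)$, we obtain

$$H(v_j,v)=\omega_j\,v(\theta_j)\quad\text{for all }v\in\mathcal T,\qquad \omega_j=H(v_j,1). \tag{5}$$

In particular $H$ is diagonal in our basis.

It remains to find the sign of $\omega_j$. Taking $v=u$ in (5) gives $E[uv_j]=-\omega_ju_j$. By definition $\omega_j=E[v_j]-2E[uv_j]$, so $E[v_j]=\omega_j(1-2u_j)$. Therefore

$$E[(u-u_j)v_j]=-2\omega_ju_j(1-u_j).$$

By (4) with $g=\frac12(u-u_j)^2$, the left side equals

$$A_j=\tfrac14E\Big[\frac{(u-u_j)^2}{s_{\theta_j}^2}\Big]>0 .$$

Hence $u_j\neq1$, and

$$H(v_j,v_j)=2u''(\theta_j)\,\omega_j=-\frac{u''(\theta_j)}{u_j}\cdot\frac{A_j}{1-u_j}. \tag{6}$$

Since $-u''(\theta_j)/u_j>0$, this has the sign of $1-u_j$. Thus $H$ has kernel $\mathbb Ru'$ and exactly $\ell$ negative eigenvalues. Parts 1 and 2 now follow from Section 3.2.

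For part 3, let $\theta_j$ be a global minimum of $u$, and put $\Phi=u^2/2-u^3/3$. By (2) and (4),

$$0=E[\Phi'\cot_{\theta_j}]=\tfrac12E\Big[\frac{\Phi-\Phi(\theta_j)}{s_{\theta_j}^2}\Big].$$

As $\Phi$ is not constant, it cannot attain its maximum at $\theta_j$. But the function $y^2/2-y^3/3$ decreases for $y\le0$, is at most $1/6$ for $y\ge0$, and equals $1/6$ at $y=-1/2$. If $u_j\le-1/2$, then $\Phi$ would attain its maximum at $\theta_j$. So $u_j>-1/2$.

Finally, a stable state has $R''\ge0$. This implies $n-1$ simple zeros by Proposition 4.1, and then $\ell=1$. Conversely, suppose there are $n-1$ simple zeros and $\ell=1$. The rotations of $c$ form a circle of critical points, and $R''$ is positive definite transversally to that circle. Hence $c$ is a local minimum. ♢

## 4.3 Uniqueness

Theorem 4.1 leaves open whether there are several stable curves, each with a single peak above threshold. Our main result is that there is only one.

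**Theorem 4.2** *Let $\theta$ be uniform and $D\ge1$. There is a curve $c_*\in\mathcal T$, with its maximum at $\theta=0$, such that the stable states are exactly the rotations $c_*(\theta-\tau)$. They are the global minima of the risk. At every other nonzero fixed point, $R''$ has a negative eigenvalue.*

*Proof* Appendix A shows that exactly one stable state has its above-threshold peak at $0$. By Theorem 4.1, every stable state is a rotation of this one, and $R''$ has a negative eigenvalue at all other nonzero fixed points. Since $R\to\infty$ as $c\to\infty$, a global minimum exists, and it is stable. ♢

Exact rotation invariance is not needed for an approximate form of this conclusion. For example, the following applies to large random training sets.

**Corollary 4.1** *Given $D$ and $\varepsilon>0$, there is a $\delta>0$ with the following property. If the distribution of $\theta$ satisfies $|E[e^{ik\theta}]|<\delta$ for $1\le k\le3D$, then every stable state is uniformly within $\varepsilon$ of a rotation of $c_*$.*

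*Proof* The risk depends continuously on these moments, and on no others. For small $\delta$, the norm $E[c^2]^{1/2}$ is equivalent to the supremum norm on $\mathcal T$, with uniform constants. Stable states satisfy $E[c]=1$ and $\Theta^2=E[c^3]\le\Theta\max|c|$. They are therefore bounded, and bounded away from zero. Any limit of stable states as $\delta\to0$ is a nonzero fixed point of the uniform environment with $R''\ge0$. By Theorem 4.2 it is a rotation of $c_*$. ♢

## 4.4 Shape of the Tuning Curve

Write $c_*=\sum_{|k|\le D}a_ke^{ik\theta}$, and let $\Theta_*$ be its threshold.

**Proposition 4.2** *The curve $c_*$ is even, and $1=a_0\ge a_1\ge\dots\ge a_D>0$. Moreover,*

$$\frac{9n}{16}<\Theta_*\le n,\qquad c_*(0)>\Theta_*,\qquad |c_*(\theta)|\le\frac1{|\sin(\theta/2)|}.$$

*The set where $c_*>\Theta_*$ is a single arc, of probability less than $16/(9n)$.*

*Proof* In terms of Fourier coefficients,

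$$R=-\tfrac13\sum_{j+k+l=0}a_ja_ka_l+\tfrac14\Big(\sum_k|a_k|^2\Big)^2 .$$

Replacing each coefficient by its modulus does not increase $R$. The resulting minimizer is even and has its maximum at $0$, so it is $c_*$. Thus $a_k=a_{-k}\ge0$, and $a_0=E[c_*]=1$. The fixed point equation and the Cauchy–Schwarz inequality give

$$\Theta_*a_k=\sum_ja_ja_{k-j}\le\Theta_* .$$

Hence $a_k\le1$, and $\Theta_*=\sum a_k^2\le n$.

We now use a rearrangement theorem (Hardy, Littlewood and Pólya, 1952, Chapter X). If a finitely supported sequence satisfies $0\le a_k=a_{-k}\le a_0$, then rearranging it to be even and nonincreasing in $|k|$ does not decrease $\sum_{j+k+l=0}a_ja_ka_l$. The rearranged curve is again a minimizer with its maximum at $0$, so it is again $c_*$. Also $a_D\neq0$, because $c_*$ has $2D$ zeros.

With $a_{D+1}=0$, we can therefore write $c_*=\sum_{k=0}^D(a_k-a_{k+1})\Delta_k$. This is a convex combination of kernels satisfying $|\Delta_k|\le1/|\sin(\theta/2)|$.

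At a fixed point, $R=-\Theta^2/12$. If $E[v^2]=1$, the minimum of $R$ on the line through $v$ is $-E[v^3]^4/12$. Take $v=\Delta_D/\sqrt n$. Since $E[\Delta_D^3]=3D^2+3D+1>3n^2/4$, we get $\Theta_*\ge E[v^3]^2>9n/16$.

The remaining statements follow from Theorem 4.1 and from $P(c_*>\Theta_*)\le E[c_*^2]/\Theta_*^2=1/\Theta_*$. ♢

For small $n$, equation (2) can be solved directly for positive coefficients. For $n=3$ we find $c_*=1+\sqrt2\cos\theta$ and $\Theta_*=2$. For $n=5$,

$$c_*=1+\frac{1+\sqrt7}{3}\big(\sqrt2\cos\theta+\cos2\theta\big),\qquad \Theta_*=\frac{7+\sqrt7}3 .$$

## 4.5 Convergence of Learning

**Theorem 4.3** *Let $\theta$ be uniform. For almost every initial weight vector with $R<0$, the solution of (1) converges to a weight vector whose tuning curve is a rotation of $c_*$. For evenly spaced fibers, the same holds for almost every initial weight vector with $E[c]>0$.*

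*Proof* The risk decreases along solutions and tends to infinity with $m$, so solutions are bounded. A bounded gradient trajectory of an analytic function converges to a critical point (Łojasiewicz, 1984).

For a $C^1$ map with nonvanishing Jacobian determinant, the orbits that converge to fixed points having an eigenvalue of modulus greater than one start in a null set (Lee et al., 2019). Apply this to the time-one map of (1). By Theorem 4.2, almost every solution converges to zero or to a rotation of $c_*$.

A negative initial risk excludes zero. For evenly spaced fibers, $\sum_ix_i(\theta)=nE[\psi]$ and $E[c]=E[\psi]\sum_im_i$. Hence

$$\frac d{dt}E[c]=nE^2[\psi]\;\Theta\,(1-E[c]).$$

An initially positive mean response therefore stays bounded away from zero. ♢

# 5 Application to Rearing Conditions

Throughout this section $n\ge5$. If the activity has mean $\bar c$, variance $V$ and third central moment $M_3$, then

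$$R=-\tfrac13(\bar c^{\,3}+3\bar cV+M_3)+\tfrac14(\bar c^{\,2}+V)^2. \tag{7}$$

Write a nonconstant tuning curve as $\bar c+ry$, with $r>0$, $E[y]=0$ and $E[y^2]=1$. We call $y$ its *shape*. The skewness of the curve is $\kappa(y)=E[y^3]$. Let $y_*$ be the shape of $c_*$, and put $\kappa_*=\kappa(y_*)$.

**Lemma 5.1** *The local maxima of $\kappa$ among shapes are exactly the rotations of $y_*$. They are global maxima, and $\kappa_*=(\Theta_*-2)/\sqrt{\Theta_*-1}>0$.*

*Proof* For a single noiseless eye, $V=r^2$ and $M_3=\kappa r^3$. Then $\partial R/\partial\bar c=(\bar c^{\,2}+r^2)(\bar c-1)$, so the best mean is $\bar c=1$. There

$$R=-\tfrac1{12}-\tfrac12r^2-\tfrac13\kappa r^3+\tfrac14r^4 .$$

For each real $\kappa$ this has exactly one critical point $r>0$, given by $r-1/r=\kappa$. It is the minimum over $r>0$, and the minimum value decreases strictly with $\kappa$. So the local maxima of $\kappa$ correspond to the nonconstant local minima of $R$, and Theorem 4.2 applies. Finally, $\Theta_*=1+r^2$ at $c_*$, and $\Theta_*>45/16>2$. ♢

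## 5.1 Normal Rearing and Noise

When both eyes receive the same noiseless pattern, their summed response obeys the theory of Section 4.

Now give a single eye the input $x(\theta)+h$. The noise $h$ is bounded, symmetric and independent of $\theta$, with covariance $\lambda E[xx^T]$. For evenly spaced fibers with $\psi=\Delta_D$, this covariance is isotropic. We continue to write $c=m\cdot x(\theta)$ for the mean tuning curve.

**Proposition 5.1** *Let $\lambda_*=\Theta_*/(2\sqrt{\Theta_*-1})$, which exceeds $1$. If $0\le\lambda<\lambda_*$, there is exactly one nonconstant stable state up to rotation, and its shape is $y_*$. If $\lambda\ge\lambda_*$, there is none. A constant stable state exists if and only if $\lambda>1$.*

*Proof* Put $\bar c=\rho\cos\gamma$ and $r=\rho\sin\gamma$, with $\rho>0$ and $0\le\gamma\le\pi$. Here $V=r^2+\lambda\rho^2$ and $M_3=\kappa(y)r^3$. By (7),

$$R=-\tfrac13\rho^3g+\tfrac14(1+\lambda)^2\rho^4,\qquad g=3(1+\lambda)\cos\gamma-2\cos^3\gamma+\kappa(y)\sin^3\gamma .$$

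The zero state is not stable. Minimizing over $\rho$ shows that the stable states correspond to the local maxima of $g$ at which $g>0$.

If $0<\gamma<\pi$, Lemma 5.1 forces $y$ to be a rotation of $y_*$. Then

$$\frac{\partial g}{\partial\gamma}=3\sin\gamma\,\Big(\cos2\gamma+\frac{\kappa_*}2\sin2\gamma-\lambda\Big). \tag{8}$$

The sinusoid in the parentheses has amplitude $(1+\kappa_*^2/4)^{1/2}=\lambda_*$. If $\lambda<\lambda_*$, the derivative changes from positive to negative exactly once in $(0,\pi)$. This happens at some $\gamma<\pi/2$, where $g>0$. If $\lambda\ge\lambda_*$, it never does.

At $\gamma=\pi$ we have $g<0$. Near $\gamma=0$, uniformly in $y$,

$$g=1+3\lambda+\tfrac32(1-\lambda)\gamma^2+\kappa(y)\gamma^3+O(\gamma^4).$$

Since $\kappa_*>0$, this has a local maximum at $\gamma=0$ exactly when $\lambda>1$. ♢

Noise of this kind thus changes the baseline and gain of the learned curve, but not its shape. Selective and nonselective states coexist for $1<\lambda<\lambda_*$, and $\lambda_*$ is of order $\sqrt n$.

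## 5.2 Monocular Deprivation and Strabismus

In monocular deprivation, the open eye receives $x(\theta)$. The closed eye receives independent, bounded, symmetric noise with nonsingular covariance. In strabismus, the eyes receive $x(\theta_1)$ and $x(\theta_2)$, with $\theta_1,\theta_2$ independent and uniform. In both cases the activity is the sum of the contributions of the two eyes.

**Proposition 5.2** *Under monocular deprivation, the stable states are exactly those in which the closed eye has zero weights and the open eye has a rotation of $c_*$ as its tuning curve. Under strabismus, they are exactly those in which the total activity is $c_*(\theta_1-\tau)$ or $c_*(\theta_2-\tau)$ for some $\tau$.*

*Proof* A state with $V=0$ is not stable, by Theorem 4.2 applied to perturbations of one open eye. By (7), a stable state with $V>0$ must locally maximize $M_3$ at fixed $\bar c$ and $V$.

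In monocular deprivation, $V=r^2+\sigma^2$ and $M_3=\kappa(y)r^3$, where $\sigma^2$ is the variance contributed by the closed eye. If $r>0$, then $y$ is a rotation of $y_*$ by Lemma 5.1. If $r=0$, we are free to take $y=y_*$. In either case, moving variance from $\sigma^2$ to $r^2$ increases $M_3$. Hence $\sigma=0$.

In strabismus, $V=r_1^2+r_2^2$ and $M_3=\kappa(y_1)r_1^3+\kappa(y_2)r_2^3$. If both $r_i$ are positive, both skewnesses must equal $\kappa_*$. Then $M_3$ is a strictly convex function of $r_1^2$ at fixed $V$, so it has no interior local maximum. Hence one $r_i$ vanishes.

In both cases the activity now depends on one eye's stimulus only, and Theorem 4.2 identifies it. Conversely, $M_3\le\kappa_*V^{3/2}$ always holds, so the listed states are global minima. ♢

The conclusion for strabismus differs slightly from that of Intrator and Cooper (1992, Section 6.5). Here the losing eye ceases to convey orientation, but its weights need not vanish. It may supply a constant, which the other eye offsets.

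## 5.3 Inputs with Missing Harmonics

Rotation invariance alone does not force a single preferred orientation. Suppose the fibers span exactly the harmonics $0,1,2,5,10$. A tuning curve then has the form

$$\bar c+r_1y_1(\theta)+r_2y_2(5\theta),$$

with shapes $y_1,y_2$ of degree at most two. All mixed second and third moments of $y_1(\theta)$ and $y_2(5\theta)$ vanish. The risk is therefore that of strabismus with $D=2$. By Proposition 5.2 there are two circles of stable states, $c_*(\theta-\tau)$ and $c_*(5\theta-\tau)$. The curves of the second family have five peaks above threshold.

# 6 Discussion

For independent patterns, a stable BCM neuron responds at threshold to one pattern and is silent for $n-1$ others. For a uniform continuum of orientations with band-limited inputs, both statements have exact counterparts: there is one peak above threshold, and there are $n-1$ null orientations. These two properties single out one fixed point up to rotation.

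The stable curve depends only on the bandwidth of the input, and not on the profiles of the individual fibers. Broadly tuned fibers therefore produce a sharply tuned cell, provided their higher harmonics are present, however weakly. The profiles affect the weights required and the speed of learning. In statistical terms, projection pursuit by skewness has no spurious local maxima on these data, although the patterns are highly dependent.

Our analysis concerns the linear neuron and the averaged equation with an instantaneous threshold. For a distribution of orientations far from uniform, we have determined only the number of null orientations. Counting the stable states in that case, which corresponds to rearing with a strong bias toward some orientations, remains open.

# Appendix

# A Uniqueness of the Stable Tuning Curve

We deform equation (2) in two stages. First we switch off the potentiation term $u^2$ outside the main lobe. Then we concentrate the remaining potentiation at the peak. The final equation has one solution, and the Brouwer degree carries this count back to (2). Throughout, $\theta$ is uniform.

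## A.1 The Deformation

To remove rotations, let $\mathcal S=\{u\in\mathcal T:u'(0)=0\}$, and put

$$\Omega=\{u\in\mathcal S:\ u\text{ has }2D\text{ simple zeros and }u(0)>0\}.$$

For $u\in\Omega$, let $I=I(u)$ be the lobe containing $0$. We call the other lobes *side lobes*. Put

$$\Omega_1=\{u\in\Omega:\ |u|<1\text{ outside }I\}.$$

Both sets are open in $\mathcal S$.

For $a,b\in[0,1]$, let $\chi=a$ on $I$ and $\chi=b$ outside $I$. For $u\in\Omega$, define a linear functional on $\mathcal T$ by

$$\Psi_{a,b}(u)[v]=E[(u-\chi u^2)\,v]-\frac{1-a}{n}\,u(0)^2\,v(0). \tag{9}$$

It depends continuously on $(a,b,u)$. The first stage of the deformation is $a=1$, $0\le b\le1$, on $\Omega_1$. The second is $b=0$, $0\le a\le1$, on $\Omega$.

Since $u$ vanishes at the ends of $I$, the function

$$\Phi=\tfrac12u^2-\tfrac13\chi u^3$$

is periodic and $C^1$, with $\Phi'=(u-\chi u^2)u'$. Together with $u'(0)=0$, this gives $\Psi_{a,b}(u)[u']=0$. Moreover $\mathcal T=\mathcal S\oplus\mathbb Ru'$, because $u''(0)\ne0$. So the functional vanishes on $\mathcal T$ as soon as it vanishes on $\mathcal S$. Using the inner product $E[vw]$, we may therefore regard $\Psi_{a,b}$ as a map from $\Omega$ to $\mathcal S$, and may test its zeros against every $v\in\mathcal T$.

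By Theorem 4.1, the zeros of $\Psi_{1,1}$ in $\Omega_1$ are exactly the normalized stable states whose above-threshold peak is at $0$.

Let $u\in\Omega$ be a zero of $\Psi_{a,b}$, and let $\alpha$ be the extremum of a side lobe. The test function $u'\cot_\alpha$ vanishes at $0$, so (4) and (9) give

$$E\Big[\frac{\Phi-\Phi(\alpha)}{s_\alpha^2}\Big]=0. \tag{10}$$

The function $\Phi$ is not constant, since it vanishes at the zeros of $u$ and is positive next to them. Hence *$\Phi$ does not attain its maximum at $\alpha$.*

## A.2 Solutions Cannot Escape

**Lemma A.1** *Let $u\in\Omega$ be a zero of $\Psi_{1,b}$ with $|u|\le1$ outside $I$. Then $u\in\Omega_1$, $u(0)\ge1$, and $E[u^2]\le4$.*

*Proof* Suppose that $|u(\alpha)|=1$ at a point outside $I$. Then $\alpha$ is the extremum of a side lobe.

If $u(\alpha)=-1$, then $\Phi(\alpha)=\frac12+\frac b3$. This bounds $\Phi$ outside $I$, while $\Phi\le\frac16$ on $I$. So $\Phi$ attains its maximum at $\alpha$, which is impossible.

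If $u(\alpha)=1$, then $(u-1)/s_\alpha^2\in\mathcal T$. Testing with this function and using (10), we get $E[W/s_\alpha^2]=0$, where

$$W=6(\Phi-\Phi(\alpha))-2(u-1)(u-\chi u^2)=(1-2\chi)u^2+2u-3+2b .$$

On the two parts of the circle this reads

$$W=\begin{cases}-(1-u)^2-2(1-b)&\text{on }I,\\[2pt] -(1-u)^2-2(1-b)(1-u^2)&\text{outside }I.\end{cases}$$

Thus $W\le-(1-u)^2$ everywhere, a contradiction. Hence $u\in\Omega_1$.

Testing with $v=u$ gives $E[u^2(1-\chi u)]=0$. The integrand is nonnegative outside $I$, and it would be positive on $I$ if $u(0)<1$. So $u(0)\ge1$. Testing with $v=1$ gives

$$E[u^2]^{1/2}\ge E[u]=E[\chi u^2]\ge E[u^2]-1,$$

and therefore $E[u^2]\le4$. ♢

**Lemma A.2** *Let $u\in\Omega$ be a zero of $\Psi_{a,0}$. Then $\max|u|=u(0)$ and $1/n\le u(0)\le8\pi n$. If $a=1$, then $u\in\Omega_1$.*

*Proof* Let $\alpha$ maximize $|u|$ outside $I$. Then $\Phi(\alpha)=u(\alpha)^2/2$ is the maximum of $\Phi$ outside $I$, so $\Phi$ must exceed this value somewhere on $I$. On $I$ we have $\Phi\le u(0)^2/2$, and also $\Phi\le1/6$ if $a=1$. Hence $|u(\alpha)|<u(0)$, and $|u(\alpha)|<1$ if $a=1$.

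Put $M=u(0)$. Testing with $v=u$ gives

$$E[u^2]=a\,E[u^3\mathbf 1_I]+(1-a)M^3/n .$$

The left side lies between $M^2/n$ and $M^2$; the lower bound is the Cauchy–Schwarz inequality applied to $M=E[\Delta_Du]$. The right side is at most $M^3$, so $M\ge1/n$.

By Bernstein's inequality $|u'|\le DM$, we have $u\ge M/2$ for $|\theta|\le1/(2D)$. Hence $E[u^3\mathbf 1_I]\ge M^3/(16\pi D)$, and the right side is at least $M^3/(8\pi n)$. So $M\le8\pi n$. ♢

**Lemma A.3** *The sets*

$$\{(b,u)\in[0,1]\times\Omega_1:\Psi_{1,b}(u)=0\},\qquad\{(a,u)\in[0,1]\times\Omega:\Psi_{a,0}(u)=0\}$$

*are compact.*

*Proof* Take a sequence in either set. By Lemmas A.1 and A.2, a subsequence converges, with parameters tending to $(a,b)$ and curves $u_k$ tending to some $u\in\mathcal S$ with $u(0)>0$.

Each $u_k$ is a constant times a product of $2D$ factors $s_\zeta$, one for each zero $\zeta$. Pass to a further subsequence along which the zeros converge. Then $u$ is such a product too, possibly with repeated factors. The arcs $I(u_k)$ converge to the arc $I\ni0$ that is bounded by zeros of $u$ and on which $u>0$. On $I$ the function $\log u$ is strictly concave, with its maximum at $0$. In the limit, the expression (9) still vanishes for all $v\in\mathcal T$. Moreover, either $b=0$ or $|u|\le1$ outside $I$.

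We show that the zeros of $u$ are simple. The set

$$J=\{0\}\cup\{\theta\in I:\ a\,u(\theta)\ge1\}$$

is a closed arc $[\beta_1,\beta_2]$ inside $I$, possibly a single point. The function $h=s_{\beta_1}s_{\beta_2}$ is a trigonometric polynomial of degree one, nonpositive on $J$ and positive elsewhere. Consequently $h(0)\le0$, and $h\,(1-\chi u)\ge0$ everywhere, with strict inequality on $I\setminus J$.

If $u$ had a multiple zero at $\alpha$, we could take $v=uh/s_\alpha^2\in\mathcal T$ in (9). This would give

$$0=E\Big[\frac{u^2}{s_\alpha^2}\,h\,(1-\chi u)\Big]-\frac{1-a}{n}\cdot\frac{u(0)^3\,h(0)}{\sin^2(\alpha/2)}>0,$$

a contradiction. Hence $u\in\Omega$. For the first set, Lemma A.1 then gives $u\in\Omega_1$. ♢

## A.3 Counting the Solutions

By Lemma A.3, all the zeros in each stage lie in one bounded open set whose closure is contained in the domain of that stage. The Brouwer degree at $0$ is therefore defined, and is constant during each stage. By Lemma A.2, $\Psi_{1,0}$ has the same zeros in $\Omega$ as in $\Omega_1$. Thus

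$$\deg(\Psi_{1,1},\Omega_1)=\deg(\Psi_{1,0},\Omega_1)=\deg(\Psi_{1,0},\Omega)=\deg(\Psi_{0,0},\Omega).$$

The last map is

$$\Psi_{0,0}(u)=u-u(0)^2\Delta_D/n .$$

Evaluating at $\theta=0$ shows that a zero has $u(0)=u(0)^2$. So the only zero in $\Omega$ is $u=\Delta_D/n$. This is the normalized selective state for $n$ equally spaced, linearly independent patterns. The derivative there is $v\mapsto v-2v(0)\Delta_D/n$, which is the reflection of $\mathcal S$ that reverses $\Delta_D$. The degree is therefore $-1$.

At each zero of $\Psi_{1,1}$ in $\Omega_1$, the derivative is the restriction of $H$ to $\mathcal S$. The proof of Theorem 4.1 shows that $H$ has kernel $\mathbb Ru'$ and exactly one negative eigenvalue. Since $\mathcal S$ is a complement to that kernel, the restriction is nonsingular and has negative determinant. Every zero thus contributes $-1$ to the degree, and so there is exactly one. ♢
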